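# On the Price of Universality for Wavelet Estimators

Claude

*Autonomous unpublished manuscript*

The wavelet estimator of Delyon and Juditsky is minimax on a Besov ball for a whole scale of Sobolev norms at once. We ask how close a single estimator can come to being minimax for *every* seminorm. In Gaussian white noise we find the exact order of the unavoidable factor, for all balls of $B^s_{pq}$ with $s>d(1/p-1/2)_+$. It grows polynomially in the sample size $N$. For $1<p<\infty$ it is attained by the Delyon–Juditsky thresholds, started from a finer level. For $p\le1$ it contains a negative power of $\ln\ln N$ and is attained by a shrinkage rule of a different kind. For linear functionals alone and $1\le p\le\infty$ we also find the exact factor, which is bounded only when $p=2$.

## 1. INTRODUCTION

Let $(\psi_{jk})$ be an orthonormal wavelet basis of $L_2([0,1]^d)$, with the scaling functions counted in the level $j=0$. Observing $f=\sum\beta_{jk}\psi_{jk}$ in white noise amounts to observing
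$$\hat\beta_{jk}=\beta_{jk}+N^{-1/2}\xi_{jk},$$
where the $\xi_{jk}$ are independent standard Gaussian variables. Consider the estimate that discards the levels $j>j_1$ and otherwise has coefficients
$$\tilde\beta_{jk}=\operatorname{sign}(\hat\beta_{jk})\bigl(|\hat\beta_{jk}|-N^{-1/2}\lambda_j\bigr)_+,\qquad \lambda_j=\sqrt{K_1(j-J)_+}.\tag{1}$$
These thresholds were introduced by Delyon and Juditsky [4], with origin $J=j_0$, where $2^{j_0}\asymp N^{1/(2s+d)}$. On a ball $\mathscr F$ of $B^s_{pq}$, their estimate is minimax up to a constant for the Sobolev norms $W^\sigma_\pi$ simultaneously, a boundary case aside.

A user of an estimate $\tilde f$ may, however, apply any linear operator to it and measure the result in any norm. For an arbitrary seminorm $\nu$, put
$$R(\tilde f,\nu)=\sup_{f\in\mathscr F}\bigl(E\,\nu^2(\tilde f-f)\bigr)^{1/2},\qquad R(\nu)=\inf_{\tilde f}R(\tilde f,\nu).$$
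For a family $\mathscr N$ of seminorms define
$$\Lambda(\tilde f,\mathscr N)=\sup_{\nu\in\mathscr N}\frac{R(\tilde f,\nu)}{R(\nu)},\qquad \Lambda(\mathscr N)=\inf_{\tilde f}\Lambda(\tilde f,\mathscr N).$$
We call $\Lambda(\mathscr N)$ the *price of universality*. How large is it when $\mathscr N$ contains all seminorms, and are the thresholds (1) still the right ones?

Other positive results for particular families are due to Donoho, Johnstone, Kerkyacharian, and Picard [7], Giné and Nickl [9], and Schmidt-Hieber [12]. The closest work to ours is on the negative side. Bickel and Ritov [1] proved that a rate-minimax estimate cannot be plugged efficiently into the integrals of all bounded functions. Cai, Low, and Zhao [3] found a logarithmic price for combining global and pointwise risks on Besov balls. Derumigny and Schmidt-Hieber [5] bounded from below the variance of estimates with small bias. These papers treat specific losses, while an upper bound for $\Lambda$ must compete with $R(\nu)$ for seminorms whose minimax risk is unknown.

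We determine the price up to constants. For $s=d=1$, for example, it is of order
$$N^{1/10}\quad(p\ge2),\qquad N^{1/(3p+4)}\quad(1<p<2),\qquad N^{1/7}(\ln\ln N)^{-2/7}\quad(p=1).$$

The polynomial growth has a simple cause. The norms in [4] are insensitive to the signs of the wavelet coefficients, so they do not distinguish the bias from a random error of the same size. A functional aligned with the bias does distinguish them. To reduce the bias one must retain finer levels, and the noise on these levels is detected by another seminorm. The iterated logarithm comes from a quantitative form of Hardy's uncertainty principle [10].

Section 2 states the main result. Section 3 applies the method to plug-in estimation of linear functionals. All proofs are in Section 4.

## 2. BESOV BALLS UNDER ARBITRARY LOSSES

### 2.1. *Classes and Losses*

We take $n_j=2^{jd}$ coefficients on level $j$; only the order of this number matters. Write $|\cdot|_p$ for the $\ell_p$ (quasi-)norm and $x_j$ for the $j$th level of a sequence $x$. The class is
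$$\mathscr F=\Bigl\{f:\ \bigl|\bigl(2^{j(s+d/2-d/p)}|\beta_j|_p\bigr)_{j\ge0}\bigr|_q\le L\Bigr\},\qquad 0<p,q\le\infty .$$
Put $r=\min(p,2)$, $\bar p=\max(p,2)$ and $\bar N=L^2N$. We assume throughout that
$$s_*=s+d/2-d/r>0$$
and that $\bar N$ is large. Unless stated otherwise, positive constants $c,C$ and those implied by $\asymp$ depend on $s,p,q,d$ only. In (1) we take $j_1=\lceil K_2\ln\bar N\rceil$, and $K_1,K_2$ are sufficiently large constants.

It is convenient to work in units of the noise. Set
$$\theta=\sqrt N\beta,\qquad y=\theta+\xi,\qquad a=\sqrt{\bar N},\qquad b_j=a2^{-j(s+d/2)}.$$
The class becomes $\Theta=\{\|\theta\|_\Theta\le1\}$, where $\|\theta\|_\Theta$ is the $\ell_q$-norm of the sequence $|\theta_j|_p/(n_j^{1/p}b_j)$. On $\Theta$,
$$|\theta_j|_2^r\le|\theta_j|_r^r\le n_jb_j^r=(a2^{-js_*})^r.\tag{2}$$

Let $\mathscr L$ be the family of all Borel seminorms $\nu:\ell_2\to[0,\infty]$ with $0<R(\nu)<\infty$. Let $\mathscr L_1$ consist of those of the form $|T(\cdot)|$, with $T$ a linear functional and $\nu=\infty$ off its domain.

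Since $\langle v,y\rangle$ estimates $\langle v,\theta\rangle$ with risk $|v|_2$, every estimate satisfies, for all $j$ and $\theta\in\Theta$,
$$|E\tilde\theta_j-\theta_j|_2\le\Lambda(\tilde\theta,\mathscr L_1)\le\Lambda(\tilde\theta,\mathscr L).\tag{3}$$

### 2.2. *Main Result*

Put $h=p(2s+d)/(2d)$ and
$$\Psi=\begin{cases}\bar N^{\,d/(2s(r+2)+dr)},& p>1,\\[6pt]\left(\dfrac{\bar N^{\,p}}{(\ln\bar N)^{(1-p)(h-1)}\,(\ln\ln\bar N)^{(3-p)h-1}}\right)^{1/(6h-2)},& p\le1.\end{cases}$$

**THEOREM 1.** *For all $0<p,q\le\infty$,*
$$\Lambda(\mathscr L)\asymp\Psi .$$
*If $1<p<\infty$, this order is attained by the estimate (1) with $2^{Jd}\asymp\Psi^{r+2}$.*

We make three observations on the optimal estimates.

- For $1<p<\infty$ the choice of $J$ means that $\Psi b_J\asymp1$. Thus one should use the estimate of [4], tuned as if the radius of the ball were $\Psi L$. For $p=\infty$ we use a bounded rule on the last retained levels.

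- For $p=1$, no choice of levelwise hard or soft thresholds is optimal. Take the level with $n_jb_j^3\asymp1$. If its threshold is at most 1, the $\ell_1$-error on this level at $\theta=0$ is of order $n_j$, against a minimax risk of at most $n_jb_j$. If the threshold exceeds 1, a signal with $\lfloor n_jb_j\rfloor$ unit entries produces a bias of length at least $c(n_jb_j)^{1/2}$, and (3) applies. In both cases the ratio is at least $c\bar N^{d/(6s+d)}$, which is of larger order than $\Psi$.

- For $p\le1$ we need a rule whose bias is that of a threshold at a level $\eta\ll1$, but whose mean absolute response to pure noise is only $O(\eta)$. The next two lemmas show that this is possible, at an acceptable cost, down to $\eta\asymp(\ln\ln\bar N)^{-1/2}$ and no further. In them $\xi$ is a standard Gaussian variable.

**LEMMA 1.** *Let $A\ge1$, $S\ge1$ and $|\tau|\le S$. There is an odd function $g$ such that, with $C=C(A)$,*
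$$|g|+|g'|\le\exp(Ce^{13S}),\tag{4}$$
$$|Eg(x+\xi)|\le C|x|\bigl(1+(Sx^2-\tau)_+\bigr)^{-A}\quad\text{for all real }x,\tag{5}$$
$$E|\xi-g(\xi)|\le CS^{-1/2}(1+\tau_-)^2(1+\tau_+)^{-A}.\tag{6}$$

**LEMMA 2.** *There is an absolute constant $c>0$ such that the following holds for large $n$. Let $\eta=(\ln\ln n)^{-1/2}$, let $\delta$ be a Borel function with $|\delta|\le n^4$, and put $m(x)=E\delta(x+\xi)$. Then*
$$E|\delta(\xi)|+\left(\int_{|t|\le\sqrt{\ln n}}\frac{(m(\eta t)-\eta t)^2}{(1+|t|)^3}\,dt\right)^{1/2}\ge c\eta .$$

Lemma 1 is related to the logarithmic rate of polynomial approximation with the weight $e^{-|x|}$, found by Freud, Giroux, and Rahman [8]. Its proof uses the conformal map of a strip onto a disc, as in the complex-analytic approach to that problem [2].

## 3. APPLICATIONS

### 3.1. *Linear Functionals*

For $p,q\ge1$, each linear functional has a nearly minimax linear estimate [6]. The next result says when estimates of this quality can all be obtained by plugging in one function.

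**THEOREM 2.** *Let $1\le p\le\infty$. Then $\Lambda(\mathscr L_1)\asymp\bar N^\gamma$, where*
$$\gamma=\frac{d(2-p)}{4s(p+2)-2d(2-p)}\quad(p\le2),\qquad \gamma=\frac{d(1-2/p)}{8s+2d(1-2/p)}\quad(p\ge2).$$
*This order is attained by (1) with a suitable $J$. In particular, the price is bounded if and only if $p=2$.*

Thus on Hölder balls linear functionals alone cost as much as all seminorms, while for $p=2$ they cost only a constant.

### 3.2. *Plug-in Accuracy and the $L_2$-Risk*

Moving the origin $J$ traces the whole optimal trade-off between the two requirements considered in [1].

**THEOREM 3.** *Let $0<p\le\infty$ and $3\le\Gamma\le c\bar N^{d/(4s+2d)}$, with $c$ small enough. Consider the estimates satisfying*
$$\sup_{f\in\mathscr F}E\langle v,\tilde f-f\rangle^2\le\Gamma^2\|v\|_2^2/N\quad\text{for all }v\in L_2 .$$
*Among them, the least value of $R(\tilde f,\|\cdot\|_2)$ is of order*
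$$N^{-1/2}\bigl(\bar N\,\Gamma^{-4/r}\bigr)^{d/(4s_*)}.$$
*This order is attained by (1) with a suitable $J$.*

*Comments.* The usual $L_2$ rate is reached only at the upper end of the range of $\Gamma$. Hence every estimate attaining that rate, including the one in [4], has $\Lambda(\tilde f,\mathscr L_1)$ at least of order $\bar N^{d/(4s+2d)}$.

At the other end, root-$N$ plug-in accuracy for all $v$ is compatible with uniform $L_2$-consistency exactly when $s>d/r$. For $p\le2$ the borderline is the case $s=d/p$ singled out in [4].

All three theorems concern the Gaussian model with a known class. We do not treat density estimation or random design.

## 4. PROOFS OF THEOREMS

### 4.1. *Proof of Lemma 1*

We first construct a function $g^*$ satisfying (5) and (6), and then make it bounded. Let $\varphi$ be the standard Gaussian density. For $\operatorname{Re}\zeta<1/2$ put $v=1-2\zeta$ and
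$$G_\zeta(y)=v^{-3/2}\,y\,e^{-\zeta y^2/v}.$$
Then $G_\zeta(y)\varphi(y)=(2\pi)^{-1/2}v^{-3/2}ye^{-y^2/(2v)}$. Consequently, for complex $z$ and real $x$,
$$EG_\zeta(\xi)e^{z\xi}=ze^{(1/2-\zeta)z^2},\qquad EG_\zeta(x+\xi)=xe^{-\zeta x^2},\qquad E|G_\zeta(\xi)|\le\frac{|v|^{1/2}}{\operatorname{Re}v}.\tag{7}$$

Let $w_0=\tau/S$ and $H_0(w)=e^{w/4}1_{w<w_0}$. Fix a smooth real even function $\chi$, supported in $[-1,1]$ and equal to 1 near 0. Define
$$\omega(t)=\frac{\chi(t/S)}{2\pi}\,\frac{e^{(1/4+it)w_0}}{1/4+it},\qquad H(w)=\int\omega(t)e^{-itw}dt .$$
The function $H$ is the convolution of $H_0$ with a Schwartz kernel of width $1/S$, so $|H|+|H'|/S\le C$. Moreover, in the sense of distributions,
$$(H_0-H)(w)=\frac{e^{w_0/4}}{2\pi}\int\sigma(t)e^{-it(Sw-\tau)}dt,\qquad\sigma(t)=\frac{1-\chi(t)}{it+1/(4S)}.$$
Each derivative of positive order of $\sigma(t)$ and of $t\sigma(t)$ is integrable, uniformly in $S$. Integration by parts therefore gives, for $w\ne w_0$,
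$$|(H_0-H)(w)|+S^{-1}|(H_0-H)'(w)|\le C(1+|Sw-\tau|)^{-A-2}.\tag{8}$$

Put $g^*=\int\omega(t)G_{1/4+it}\,dt$, which is real and odd. By (7),
$$Eg^*(x+\xi)=xe^{-x^2/4}H(x^2),$$
so (8) gives (5) for $g^*$.

Again by (7), the Fourier transform of $(y-g^*(y))\varphi(y)$ is
$$U(x)=ixe^{-x^2/4}\bigl(e^{-x^2/4}-H(-x^2)\bigr).$$
With $\eta=S^{-1/2}$, the bounds on $H$ and (8) yield
$$\eta^{-1}|U(\eta t)|+|U'(\eta t)|\le C(1+t^2)\bigl(1+(\tau+t^2)_+\bigr)^{-A-2}.$$
Apply the Cauchy–Schwarz inequality with the weight $1+\eta^2y^2$, and then Plancherel's identity:
$$\bigl(E|\xi-g^*(\xi)|\bigr)^2\le\frac C\eta\int\bigl(|U|^2+\eta^2|U'|^2\bigr)\le C\eta^2\int\frac{(1+t^2)^2\,dt}{(1+(\tau+t^2)_+)^{2A+4}} .$$
Since $1+t^2\le(1+\tau_-)(1+(\tau+t^2)_+)$, this gives (6) for $g^*$.

The function
$$\zeta(z)=\frac14+\frac i{4\pi}\ln\frac{1+z}{1-z}$$
maps the unit disc onto the strip $1/8<\operatorname{Re}\zeta<3/8$, and $\zeta(\tanh2\pi t)=1/4+it$. Let $P(z;y)$ be the Taylor polynomial at $z=0$ of $z\mapsto G_{\zeta(z)}(y)$, of degree $l=\lceil e^{13S}\rceil$. Define the odd function
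$$g(y)=\operatorname{Re}\int\omega(t)P(\tanh2\pi t;y)\,dt .$$
On a small fixed disc about $z=0$ we have $\operatorname{Re}(\zeta/v)\ge1/4$, so $G_\zeta$ and $G_\zeta'$ are uniformly bounded there. Cauchy's estimates and $\int|\omega|\le CS$ give $|g|+|g'|\le SC^l$, which proves (4).

Finally, write the Taylor remainder as a Cauchy integral over $|z|=\tanh4\pi S$. For $|t|\le S$, the point $\tanh2\pi t$ is at distance at least $e^{-4\pi S}$ from this circle. Hence $g^*-g$ is the real part of a mixture of the functions $G_{\zeta(z)}$, with $z$ on the circle, by a complex measure of total variation at most
$$CSe^{4\pi S}(1-e^{-4\pi S})^l\le Ce^{-S}.$$
On the circle $|\zeta|\le CS$, so (7) gives
$$|E(g^*-g)(x+\xi)|\le Ce^{-S}|x|e^{-x^2/8},\qquad E|(g^*-g)(\xi)|\le Ce^{-S}S^{1/2}.$$
As $|\tau|\le S$, these terms are absorbed in (5) and (6). ∎

### 4.2. *Proof of Lemma 2*

Suppose that the left side is $o(\eta)$ along a sequence $n\to\infty$. Put $Q=\ln n$ and $\Delta(t)=m(\eta t)/\eta-t$, and consider the entire function
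$$F(z)=\eta^{-1}E\,\delta(\xi)e^{\eta z\xi}.$$
For real $t$ and complex $z$,
$$\sup_t|F(it)|=o(1),\qquad F(t)=e^{\eta^2t^2/2}(t+\Delta(t)),\qquad|F(z)|\le\eta^{-1}n^4e^{\eta^2|z|^2/2}.$$

The function $W(w)=\ln^+|F(\sqrt w)|$ is subharmonic on the upper half of the disc $|w|<Q$ and continuous up to its boundary. It vanishes on $[-Q,0]$ and is at most $CQ$ on the arc. Seen from a point with $|w|=4$, the arc has harmonic measure $O(1/Q)$. Hence, for such $w$,
$$W(w)\le C+\int_0^QP_w(x)\Bigl[\frac{\eta^2x}2+\ln\bigl(1+\sqrt x+|\Delta(\sqrt x)|\bigr)\Bigr]dx,$$
where $P_w(x)=\operatorname{Im}w/(\pi|x-w|^2)$ is the Poisson kernel of the half-plane.

This kernel has mass 1 and is at most $C/x^2$ for $x\ge8$. So the first term in brackets contributes at most $C\eta^2\ln Q=C$.

We also have $P_w(x)\le C(1+x)^{-2}/\operatorname{Im}w$ for $x\ge0$. By Jensen's inequality, the second term contributes at most
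$$\ln\Bigl(1+\frac C{\operatorname{Im}w}\int_0^{\sqrt Q}\frac{t+|\Delta(t)|}{(1+t)^3}\,dt\Bigr)\le\ln\Bigl(1+\frac C{\operatorname{Im}w}\Bigr).$$

The other three quadrants are treated in the same way. We obtain
$$\ln^+|F(z)|\le C+\ln^+\bigl(1/|\operatorname{Im}z^2|\bigr),\qquad|z|=2 .$$
The right side is integrable on this circle. By subharmonicity, the functions $F$ are therefore uniformly bounded on the unit disc, and a subsequence converges there locally uniformly. Its holomorphic limit vanishes on the imaginary diameter. On the real diameter it equals $t$, because $\Delta\to0$ in $L_2(-1,1)$. This is a contradiction. ∎

### 4.3. *Proof of Theorem 1*

From now on all risks are in units of the noise, and $E_2Z=(EZ^2)^{1/2}$. We use the contraction and symmetrization inequalities for random signs [11, Theorem 4.4 and Lemma 6.3]. The first lemma describes errors that are acceptable whatever the loss.

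**LEMMA 3.** *Let $\nu\in\mathscr L$.*

*(i) For every $x$, $\ \nu(x)\le CR(\nu)\max(\|x\|_\Theta,|x|_2)$.*

*(ii) If $X$ has finitely many coordinates, independent and symmetric, then*
$$E_2\nu(X)\le CR(\nu)\,E_2\max(\|X\|_\Theta,|X|_\infty).$$

*(iii) Let $p\le1$, and let $X$ be supported on level $j$ with i.i.d. symmetric coordinates. Suppose that $u\ge1$ and an integer $k\ge1$ satisfy $ku^p\le n_jb_j^p$ and $4ke^{3u^2/2}\le n_j$. Then*
$$E_2\nu(X)\le CR(\nu)\Bigl(\frac{E|X|_1}{ku}+E_2|X|_\infty\Bigr).$$

*Proof.* Draw $\theta$ from a finitely supported prior on $\Theta$, and let $\theta'$ be a conditionally independent copy given $y$. Any estimate has the same Bayes risk for $\theta$ and for $\theta'$. The triangle and Jensen inequalities give
$$E_2\nu\bigl(\theta-E[\theta'|\theta]\bigr)\le E_2\nu(\theta-\theta')\le2R(\nu).\tag{9}$$

(i) Scale $x$ so that the maximum equals 1, and take $\theta=\pm x$ with equal probabilities. Then $E[\theta'|\theta]=\kappa(|x|_2)\theta$, where $\kappa(t)=E\tanh(t^2+t\xi)\le1-c$ for $|t|\le1$. Apply (9). In particular, $\nu$ is finite on finitely supported sequences.

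(ii) Condition on the moduli $x_i=|X_i|$ and scale in the same way. Give the $x_i$ independent random signs to obtain $\theta$. Then $E[\theta'_i|\theta]=\kappa(x_i)\theta_i$. The claim follows from (9) and the contraction inequality.

(iii) Take $i\le k$ disjoint blocks of size $B=\lfloor n_j/k\rfloor\ge2e^{3u^2/2}$. Independently in each block, put one entry $\pm u$ with uniform sign and position. This prior lives on $\Theta$. The posterior mean of a coordinate in a block is
$$u\sinh(uy_l)\Big/\sum_{l'}\cosh(uy_{l'}),\tag{10}$$
where the sum runs over that block. By symmetry $E[\theta'|\theta]=\kappa\theta$, with $|\kappa|\le e^{3u^2/2}/B\le1/2$. Thus $E_2\nu(\theta)\le4R(\nu)$.

Let $Z_i$ consist of independent signs on a uniformly random set of $i$ coordinates. Averaging over the choice of blocks gives $E_2\nu(Z_i)\le4R(\nu)/u$ for $i\le k$. Splitting the set at random gives $E_2\nu(Z_i)\le4\lceil i/k\rceil R(\nu)/u$ for all $i$.

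Now write $X_l=\int_0^\infty\operatorname{sign}(X_l)1_{|X_l|>t}\,dt$ and condition on the ordered moduli of $X$. For each $t$, the vector of integrands is distributed as some $Z_i$. By Minkowski's inequality,
$$E_2\nu(X)\le4u^{-1}R(\nu)\,E_2\bigl(|X|_1/k+|X|_\infty\bigr).$$
Independence gives $E|X|_1^2\le(E|X|_1)^2+E(|X|_1|X|_\infty)$. Hence $E_2|X|_1\le E|X|_1+E_2|X|_\infty$, which completes the proof. ∎

The second lemma is a bias–variance inequality of the kind studied in [5].

**LEMMA 4.** *Let $1<t\le2$. There is $c>0$, depending also on $t$, such that if $b_j\le c$ and $n_jb_j^r\ge2$, then every estimate with finite second moments satisfies*
$$\frac{\sup_\Theta|E\tilde\theta_j-\theta_j|_2}{(n_jb_j^r)^{1/2}}+\frac{\sup_\Theta E_2|\tilde\theta_j-\theta_j|_t}{n_j^{1/t}}\ge c .$$

*Proof.* We use a prior supported on level $j$ and drop this index. For $p\ge2$, take independent entries $\pm b$. For $p<2$, take $\lfloor n/B\rfloor$ blocks of size $B=\lceil b^{-p}\rceil$, each with one entry $\pm1$ as above. In both cases $\rho^2=|\theta|_2^2$ is constant and lies between $nb^r/4$ and $nb^r$.

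The posterior mean $\bar\theta_l$ is $b\tanh(by_l)$ in the first case, and is given by (10) with $u=1$ in the second. So $|\bar\theta_l|\le b^re^{|y_l|}$. With $t'=t/(t-1)\ge2$, this gives
$$E_2|\bar\theta|_{t'}\le Cn^{1/t'}b^r,\qquad E|\bar\theta|_2^2\le Cnb^{2r}\le\rho^2/2 .$$
Conditioning on $y$ shows that
$$\rho^2-E|\bar\theta|_2^2=E\langle\theta,\theta-\tilde\theta\rangle+E\langle\bar\theta,\tilde\theta-\theta\rangle .$$
The first term on the right is at most $\rho\sup_\Theta|E\tilde\theta-\theta|_2$. The second is at most $E_2|\bar\theta|_{t'}\,E_2|\tilde\theta-\theta|_t$. Divide by $\rho^2$. ∎

*Decomposition of the error.* Our estimates have the form $\tilde\theta_{jk}=\delta_j(y_{jk})1_{j\le j_1}$ with odd $\delta_j$. By (2), the discarded part of $\theta$ has $\ell_2$-norm at most 1. By Lemma 3(i), it contributes at most $CR(\nu)$ to the risk.

On the levels $j\le j_1$ the error is $X+D$, where
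$$X_{jk}=\delta_j(\xi_{jk}),\qquad D_{jk}=\delta_j(\theta_{jk}+\xi_{jk})-\delta_j(\xi_{jk})-\theta_{jk}.$$
For the rule (1) and any $t>0$,
$$|D_{jk}|\le\min(|\theta_{jk}|,2\lambda_j),\qquad E|X_{jk}|^t\le e^{-\lambda_j^2/2}E|\xi|^t.\tag{11}$$
Hence $\|D\|_\Theta\le1$, and (2) and Lemma 3(i) give
$$|D|_2^2\le\sum_{j>J}(2\lambda_j)^{2-r}n_jb_j^r\le Cn_Jb_J^r,\qquad\nu(D)\le C\bigl(1+(n_Jb_J^r)^{1/2}\bigr)R(\nu).\tag{12}$$

For other rules we use the following bound. If $|D_{jk}|\le M\min(|\theta_{jk}|,1)$ for all $j,k$, then
$$E_2\nu(D)\le C\bigl(M+|ED|_2\bigr)R(\nu).\tag{13}$$
To see this, apply Lemma 3(i) to $ED$. By symmetrization, $E_2\nu(D-ED)\le2E_2\nu(\varepsilon D)$, where $\varepsilon$ is an array of independent signs. Then apply Lemma 3(ii) to $\varepsilon D$.

*The case $p>1$.* Choose $J$ with $n_J\asymp\Psi^{r+2}$, so that
$$(n_Jb_J^r)^{1/2}\asymp1/b_J\asymp\Psi .$$

For the lower bound, let $\Lambda=\Lambda(\tilde\theta,\mathscr L)$ be finite. The zero estimate shows that the loss $x\mapsto|x_J|_r$ has minimax risk at most $n_J^{1/r}b_J$. Lemma 4 with $t=r$, together with (3), gives
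$$c\le\Lambda(n_Jb_J^r)^{-1/2}+\Lambda b_J .$$
Hence $\Lambda\ge c\Psi$.

For the upper bound with $p<\infty$, use (1). We have $E_2|X_j|_\infty\le C\sqrt{j+1}$ and, by (11), $E_2|X_j|_p\le Cn_j^{1/p}e^{-\lambda_j^2/(2\bar p)}$. Applying Lemma 3(ii) to each level, we get, for $K_1$ large,
$$\frac{E_2\nu(X)}{R(\nu)}\le C\sum_{j\le j_1}\Bigl(b_j^{-1}e^{-\lambda_j^2/(2\bar p)}+\sqrt{j+1}\Bigr)\le C\bigl(b_J^{-1}+j_1^{3/2}\bigr)\le C\Psi .$$
Together with (12), this proves the bound.

For $p=\infty$, take $\delta_j(y)=y$ if $b_j>b_J^{1/2}$, take $\delta_j(y)=\sqrt e\sin y$ on the remaining levels $j\le J$, and take $\delta_j=0$ for $j>J$. Lemma 3(ii) gives
$$E_2\nu(X)\le C\bigl(J^{3/2}b_J^{-1/2}+b_J^{-1}\bigr)R(\nu)\le C\Psi R(\nu).$$
On the sine levels, $|ED_{jk}|=|\sin\theta_{jk}-\theta_{jk}|\le b_J^{3/2}$. For $j>J$ we have $D_j=-\theta_j$. Thus $|ED|_2^2\le Cn_Jb_J^2\le C\Psi^2$, and (13) applies with $M=3$.

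*The case $p\le1$: choice of the level.* Here $h>1$ and $b_j^p=a^pn_j^{-h}$. Put
$$S=\tfrac1{26}\ln\ln a,\qquad\eta=S^{-1/2},\qquad u=\sqrt{\ln a},$$
$$B_j=(n_jb_j^p\eta^{2-p})^{1/2},\qquad V_j=\eta\,u^{p-1}b_j^{-p}.$$
Let $J$ be the first level with $V_J\ge B_J$. Then $B_J\asymp V_J$, which gives
$$n_J\asymp V_J^3u^{1-p}\eta^{p-3},\qquad a^p=b_J^pn_J^h\asymp V_J^{3h-1}u^{(1-p)(h-1)}\eta^{1-(3-p)h}.$$
Therefore $B_J\asymp V_J\asymp\Psi$. Also $b_J^{-p}=\Psi a^{o(1)}$ and $n_Jb_J^p=\Psi^2a^{o(1)}$, and $\Psi$ grows as a positive power of $a$.

*The case $p\le1$: upper bound.* Fix $\epsilon>0$ and $A\ge1$ with
$$2\epsilon<d(h-1),\qquad A\epsilon>dh,\tag{14}$$
and put $t_j=2^{\epsilon|j-J|}$. If $t_j>S$, use the rule (1) on level $j$. If $t_j\le S$, use $\delta_j(y)=y-g(y)$, where $g$ comes from Lemma 1 with $\tau=t_j$ for $j\ge J$ and $\tau=-t_j$ for $j<J$. Then
$$\begin{aligned}(ED_{jk})^2&\le C\eta^{2-p}t_j^{2}|\theta_{jk}|^p,&E|X_{jk}|&\le C\eta t_j^{-A}&&(j\ge J),\\ (ED_{jk})^2&\le C\eta^{2-p}t_j^{-A}|\theta_{jk}|^p,&E|X_{jk}|&\le C\eta t_j^{2}&&(j<J).\end{aligned}\tag{15}$$
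For $t_j\le S$ this follows from (5) and (6), since $ED_{jk}=-Eg(\theta_{jk}+\xi)$ and $|x|^{2-p}\le\eta^{2-p}(1+Sx^2)$. For $t_j>S$ it follows from (11) and $\eta^2t_j\ge1$, provided $K_1$ is large.

By (4) and (11), the hypothesis of (13) holds with $M\le\exp(C\sqrt{\ln a})=a^{o(1)}$. Likewise $E_2|X_j|_\infty\le a^{o(1)}$, uniformly in $j\le j_1$. Since $B_j^2=B_J^22^{-(j-J)d(h-1)}$, (14) and (15) give
$$|ED|_2^2\le C\sum_{j\ge J}B_j^2t_j^2+C\sum_{j<J}B_j^2t_j^{-A}\le CB_J^2 .$$
Hence $E_2\nu(D)\le C\Psi R(\nu)$.

It remains to bound $X$. Choose $c_0,c_1>0$ so that $b_j^p\le a^{-c_1}$ and $n_jb_j^p\ge a^{c_1}$ whenever $|j-J|\le c_0\ln a$. We treat three ranges of levels.

1. For $|j-J|\le c_0\ln a$, Lemma 3(iii) applies with amplitude $c_2u$ and $k=\lfloor n_jb_j^p(c_2u)^{-p}\rfloor$, if $3c_2^2/2<c_1$. It gives
$$E_2\nu(X_j)\le C\bigl(\eta^{-1}V_jE|X_{j1}|+a^{o(1)}\bigr)R(\nu).$$
Since $V_j=V_J2^{(j-J)dh}$, (14) and (15) bound the sum over this range by $C\Psi R(\nu)$.

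2. For $j<J-c_0\ln a$, split the level into at most $1+2b_j^{-p}$ groups, each of at most $n_jb_j^p$ coordinates. On one group $\|\cdot\|_\Theta\le|\cdot|_\infty$. Lemma 3(ii) gives $E_2\nu(X_j)\le(1+b_j^{-p})a^{o(1)}R(\nu)$. Here $b_j^{-p}\le a^{-c}b_J^{-p}$, so the sum is $o(\Psi)R(\nu)$.

3. For $j>J+c_0\ln a$, the rule is (1) and $j-J\ge cj$. By Lemma 3(i) and (11),
$$E_2\nu(X_j)\le C(1+b_j^{-1})\,n_j^{1/2}e^{-\lambda_j^2/4}R(\nu).$$
For $K_1$ large the sum is at most $CR(\nu)$.

Adding the three contributions proves the upper bound.

*The case $p\le1$: lower bound.* We work on level $J$ and drop this index. Put $\eta_n=(\ln\ln n)^{-1/2}\asymp\eta$. We may assume that $\Lambda=\Lambda(\tilde\theta,\mathscr L)\le n$, since $n\ge\Psi$. Recall also that $\Lambda\ge1$.

Let $Z$ have density $(1+|t|)^{-3}$, so that $E|Z|=1$ and $E|Z|^p\le1$. Put $\alpha=b^p\eta_n^{-p}/2=o(1)$. Let the $\theta_k$ be independent, equal to a copy of $\eta_nZ1_{|Z|\le\sqrt{\ln n}}$ with probability $\alpha$ and to zero otherwise. The other levels are zero.

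The sum $\sum|\theta_k|^p$ has mean at most $nb^p/2$, and its terms are at most $\ln n$. By Chernoff's bound,
$$P(\theta\notin\Theta)\le\exp(-cnb^p/\ln n),$$
which is smaller than any power of $1/n$.

Replace $\tilde\theta$ by $\theta^\circ=\tilde\theta\,1_{|\tilde\theta|_2\le n^4}$. For $\theta\in\Theta$ in the support of the prior, the coordinate functionals give
$$E_\theta|\tilde\theta|_2^2\le2n\Lambda^2+2n\ln n\le4n^3 .$$
Hence $E_\theta|\tilde\theta-\theta^\circ|_2\le1$, and by (3) the bias of $\theta^\circ$ has length at most $2\Lambda$.

Soft thresholding at $\sqrt{2\ln n}$, with (11), shows that the $\ell_1$-loss on this level has minimax risk at most $Cnb^pu^{1-p}$. Also $E|\theta|_1\le nb^p$. Since $\theta^\circ$ and $\theta$ are polynomially bounded, the event $\theta\notin\Theta$ contributes negligibly. Thus, under the prior,
$$E|E_\theta\theta^\circ-\theta|_2^2\le5\Lambda^2,\qquad E|\theta^\circ|_1\le C\Lambda nb^pu^{1-p}.\tag{16}$$

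Define $\delta(x)=n^{-1}\sum_kE[\theta_k^\circ\mid y_k=x]$, so that $|\delta|\le n^4$. The other observations are independent of $(\theta_k,y_k)$. Therefore
$$m(x)=E\delta(x+\xi)=n^{-1}\sum_kE[\theta_k^\circ\mid\theta_k=x].$$
Jensen's inequality and (16) now give
$$n\alpha\int_{|t|\le\sqrt{\ln n}}\frac{(m(\eta_nt)-\eta_nt)^2}{(1+|t|)^3}\,dt\le5\Lambda^2,\qquad(1-\alpha)E|\delta(\xi)|\le C\Lambda b^pu^{1-p}.$$
Substituting in Lemma 2 and dividing by $\eta_n$, we obtain $c\le\Lambda/B_J+\Lambda/V_J$. Hence $\Lambda\ge c\Psi$. ∎

### 4.4. *Proof of Theorem 2*

Put $W_j=n_j^{-1/\bar p}/b_j$. This sequence increases geometrically, and $\|x\|_\Theta\le W_j|x|_2$ for $x$ supported on level $j$. Choose $J$ with $W_J\asymp(n_Jb_J^r)^{1/2}$. Substituting $b_J=an_J^{-s/d-1/2}$ shows that both sides are of order $\bar N^\gamma$.

Take the estimate (1) and $\nu=|T|$. Let $t_{jk}$ be the values of $T$ on the coordinate vectors, and put $\sigma_j^2=EX_{jk}^2\le e^{-\lambda_j^2/2}$. Then
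$$\Sigma^2:=E\,T(X)^2=\sum_{j\le j_1}\sigma_j^2|t_j|_2^2 .$$
If $\Sigma>0$, define $x_j=\sigma_j^2t_j/\Sigma$ for $j\le j_1$. We have $T(x)=\Sigma$, $|x|_2\le1$ and $|x_j|_2\le\sigma_j$. For $K_1$ large,
$$\|x\|_\Theta\le|(\sigma_jW_j)_j|_q\le CW_J .$$
Lemma 3(i) gives $\Sigma\le C(1+W_J)R(\nu)$. With (12), this proves the upper bound.

The lower bound is trivial for $p=2$. Otherwise $b_J\to0$ and $n_Jb_J^r\to\infty$. Let $\Lambda=\Lambda(\tilde\theta,\mathscr L_1)$. By the zero estimate, a coordinate functional on level $J$ has minimax risk at most $n_J^{1/p}b_J$. A functional with coefficients $\pm1$ on this level has minimax risk at most $n_Jb_J$. Summing squared errors over the former and averaging them over the latter, we get
$$E_2|\tilde\theta_J-\theta_J|_2\le\Lambda\min\bigl(n_J^{1/2+1/p},n_J\bigr)b_J=\Lambda n_J^{1/2}/W_J .$$
Lemma 4 with $t=2$ and (3) give $c\le\Lambda(n_Jb_J^r)^{-1/2}+\Lambda/W_J$. Hence $\Lambda\ge c\bar N^\gamma$. ∎

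### 4.5. *Proof of Theorem 3*

By (2), a level with $n_jb_j^r\asymp\Gamma^2$ has
$$n_j^{1/2}\asymp\bigl(\bar N\,\Gamma^{-4/r}\bigr)^{d/(4s_*)}.$$
This is the stated risk in units of the noise. On such a level $b_j^r\asymp\Gamma^2/n_j$, which is as small as required if the constant in the upper limit for $\Gamma$ is small.

For the upper bound, use (1) with the first $J$ for which (12) guarantees $|D|_2\le\Gamma/3$. For $|v|_2=1$ we have $E_2\langle v,X\rangle\le1$, and the discarded levels contribute at most 1. The plug-in error is therefore at most $2+\Gamma/3\le\Gamma$. By (11), $E_2|X|_2\le Cn_J^{1/2}$. So the $\ell_2$-risk is at most $Cn_J^{1/2}+\Gamma\le Cn_J^{1/2}$.

Conversely, any estimate satisfying the constraint has bias of length at most $\Gamma$ on each level. Let $c$ be the constant of Lemma 4 for $t=2$, taken at most 1. Apply that lemma on the last level with $(n_jb_j^r)^{1/2}\ge2\Gamma/c$. It shows that the $\ell_2$-risk is at least $cn_j^{1/2}/2$. ∎
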